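\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Leap}{\mathrm{Leap}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bM}{{\boldsymbol M}}
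\newcommand{\bU}{{\boldsymbol U}}
\newcommand{\bE}{{\boldsymbol E}}
\newcommand{\bT}{{\boldsymbol T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tL}{\widetilde\Lambda}

\title{Learning with bounded memory:\\ leap complexity and an exact memory--sample law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Boix-Adser\`a and Misiakiewicz conjectured that online SGD needs time $\tilde\Theta(d^{L})$ to learn a low-dimensional function of leap $L\ge2$. We show that on Gaussian data, for every Boolean function of a fixed number of orthogonal halfspaces, this cost is forced by memory alone. If $L\ge5$, then for all $s$ between $d$ and $d^{3/2}$, up to logarithmic factors, the optimal number $n$ of samples for a one-pass learner with $s$ bits of memory satisfies
\[
n\cdot s=\tilde\Theta\big(d^{L}\big).
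\]
The same law holds up to $s=d^{4/3}$ for $L=4$, and at nearly linear memory for $L=3$. More precisely, the optimal risk is a staircase function of $ns$, whose plateaus are the saddles predicted by the leap. The lower bound is unconditional and holds for noiseless labels. It covers every architecture, loss and optimizer that fits in the memory. The proof shows that the learner knows almost nothing about any sufficiently small subset of the hidden directions, although it may know polynomially many bits about all of them jointly.
\end{abstract}

\tableofcontents

\section{Introduction}

A neural network trained on a target with a few relevant directions spends most of its time searching for them. Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM23} proposed that one integer, the \emph{leap} $L$ of the target, governs this search. They conjectured that online SGD takes $\tilde\Theta(d^{L-1})$ steps in dimension $d$, hence time $\tilde\Theta(d^L)$ at bounded width. There are two kinds of evidence that this much time is necessary.

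\begin{description}
\item[From query models:] Statistical query lower bounds grow like $d^L$ for sparse Boolean functions \cite{ABM23,JMS24} and for parities of Gaussian halfspaces \cite{LM26}. They assume that the answers are perturbed adversarially. SGD sees individual samples, and on suitable networks it escapes such bounds \cite{AS20}.
\item[From training dynamics:] Lower bounds of order $d^{L-1}$ are known for the first escape of particular gradient methods \cite{BGJ21,BS26}. They rely on assumptions about the step size or the gradient noise, and they say nothing about a different optimizer.
\end{description}

Appendix B.5 of \cite{ABM23} asks whether the regularity of a network acts like a query constraint. We consider a constraint that all one-pass training methods share: they remember the past only through their parameters and optimizer state.

\begin{center}
\emph{Does the leap govern the cost of learning for every algorithm with the memory of a neural network?\\ How many samples does additional memory save?}
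\end{center}

\paragraph{Gaussian inputs and Boolean targets.}
Fix $P$ and a function $h_*:\{\pm1\}^P\to[-1,1]$. The data are
\begin{equation}\label{eq:model}
\bx\sim\mathsf N(0,I_d),\qquad y\in\{\pm1\},\qquad \E[y\mid\bx]=f_*(\bx):=h_*(\sign(\bM\bx)),
\end{equation}
where $\bM\in\R^{P\times d}$ is unknown and uniformly distributed subject to $\bM\bM^\top=I_P$. If $h_*$ takes values in $\{\pm1\}$, the labels are noiseless. The risk of a predictor is $R(\hat f)=\E_\bx[(\hat f(\bx)-f_*(\bx))^2]$. The learner may know $h_*$.

\paragraph{An example.}
Put $A=z_2\cdots z_6$ and $B=z_7\cdots z_{13}$, and consider the $\pm1$-valued function
\[
h_*(\bz)=\tfrac12\,z_1\,(1+A+B-AB).
\]
The first direction is easy to find. After that, five directions must be found together, and then seven more. Our results say that, for memory between $d$ and $d^{3/2}$, the best achievable risk falls from $3/4$ to $1/2$ at $ns\approx d^5$, and from $1/2$ to $0$ at $ns\approx d^7$.

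\subsection{The leap complexity and one-pass learners}

Write $h_*(\bz)=\sum_{S\subseteq[P]}\hat h_*(S)\prod_{i\in S}z_i$. For $T\subseteq[P]$, let
\[
\gap(T)=\min\{|S\setminus T| : \hat h_*(S)\ne0,\ S\not\subseteq T\},\qquad \min\emptyset=\infty.
\]
The sets with $\gap(T)>k$ are closed under intersection. Let $T_k$ be the smallest one. It consists of the coordinates that can be reached by adding monomials with at most $k$ new coordinates each. Define
\[
R_k=\sum_{S\not\subseteq T_k}\hat h_*(S)^2,\qquad \Leap(h_*)=\min\{k:R_k=0\}.
\]
This agrees with the leap of \cite{ABM23}, both for $h_*$ and for the Gaussian function $h_*\circ\sign$.

\begin{definition}[One-pass learner]
An \emph{$(n,s)$-learner} has states $W_t\in\{0,1\}^s$, updated by $W_t=F_t(W_{t-1},\bx^t,y^t)$ on independent samples $(\bx^t,y^t)$, $t\le n$. It outputs a predictor $\hat f$ determined by $W_n$. The maps $F_t$ and the output map are arbitrary measurable functions. They and $W_0$ may depend on an independent random seed, which is not counted in the memory.
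\end{definition}

The learner sees each sample at infinite precision and has unlimited computation.

\subsection{Summary of contributions}

\paragraph{Overview.}
We determine the optimal learning curve over a polynomial range of memory sizes. It depends on $n$ and $s$ only through their product.

\begin{theorem}[Memory--sample law]\label{thm:main}
Fix $h_*$, an integer $k\ge4$ and $\eps>0$. There is $C=C(P,k)$ such that the following holds for all large $d$. Suppose that
\[
d\log^Cd\le s\le d^{3/2}/\log^Cd,\qquad d^k\log^Cd\le ns\le d^{k+1}/\log^Cd .
\]
Then every $(n,s)$-learner has $R(\hat f)\ge R_k-\eps$ with probability at least $1-\eps$, and some $(n,s)$-learner has $R(\hat f)\le R_k+\eps$ with probability at least $1-\eps$.
\end{theorem}

\paragraph{Formal results.}
Theorem \ref{thm:main} combines the lower bound of Theorem \ref{thm:lower} with the algorithm of Theorem \ref{thm:upper}. These two theorems also show that the sample complexity of reaching small risk is $\tilde\Theta(d^4/s)$ for leap $4$ and $s\le d^{4/3}/\log^Cd$, and $\tilde\Theta(d^2)$ for leap $3$ and nearly linear memory. For neural networks, Theorem \ref{thm:lower} reads as follows.

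\begin{corollary}\label{cor:nets}
Let $L=\Leap(h_*)\ge3$ and $\eps,\delta>0$. Consider any one-pass training method whose parameters and optimizer state consist of $N$ numbers of $\mathrm{polylog}(d)$ bits each. Suppose that $d\le N\le d^{3/2-\delta}$, and that $N\le d^{4/3-\delta}$ if $L\le4$. To reach risk $R_{L-1}-\eps$ with constant probability, the method needs $\tilde\Omega(d^L/N)$ samples.
\end{corollary}

\begin{description}
\item[The plateaus belong to the problem.] The saddle-to-saddle picture of \cite{ABM23} predicts that SGD pauses at the risks $R_k$. In the range of Theorem \ref{thm:main}, no change of loss, initialization, step size, batch size or preconditioner removes these pauses.
\item[Computational time.] At bounded width and depth, Corollary \ref{cor:nets} gives $\tilde\Omega(d^{L-1})$ steps. This is the necessity half of the conjecture of \cite{ABM23}, for the targets \eqref{eq:model} and finite-precision weights. If processing a sample takes time proportional to $N$, then the total time is $\tilde\Omega(d^L)$ for all the sizes covered.
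\item[Quadratic memory.] With $\tilde O(d^2)$ bits one can store $\tilde O(d)$ samples and minimize the empirical risk by exhaustive search. In contrast, we show that $d^{2-\delta}$ bits require $d^{L-1-2/\delta}$ samples, for every $\delta\in(0,1]$. See Table \ref{tab}.
\end{description}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
Memory $s$ & $\tilde\Theta(d)$ & $d^{\mu}$, $1<\mu<3/2$ & $d^{2-\delta}$ & $d^2\,\mathrm{polylog}(d)$\\\hline
Samples $n$ & $\tilde\Theta(d^{L-1})$ & $\tilde\Theta(d^{L-\mu})$ & from $d^{L-1-2/\delta}$ to $\tilde O(d^{L-2+\delta})$ & $\tilde O(d)$\\\hline
\end{tabular}
\caption{Samples needed by the best one-pass learner for a target \eqref{eq:model} of leap $L\ge5$.}\label{tab}
\end{table}

\subsection{Related works}

The closest result is due to Dudeja and Hsu \cite{DH24}, who build on \cite{DS18}. They prove a product bound of order $d^k$, even with many passes, for asymmetric tensor PCA. They prove it also for a $k$-view correlation problem, when the signal-to-noise ratio is small as a function of $d$. Their proofs bound the total communication between the holders of the samples. That route cannot give Theorem \ref{thm:main}, because here $\tilde O(d^2)$ bits of communication suffice to learn the target.

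Memory lower bounds for noiseless learning began with Raz \cite{Raz16}. The extractor method \cite{GRT18} handles memory $O(q\ell)$ if every set of inputs of measure $2^{-q}$ and every set of secrets of measure $2^{-\ell}$ give nearly unbiased labels. For halfspaces, caps with a common axis give constant bias once $q\ell\asymp d$. So the method stops at the size of one sample. Superlinear memory bounds are known for high-precision Gaussian regression \cite{SSV19} and for moment-matched Gaussian mixtures \cite{MST27}, in the latter case with sample exponents determined up to constant factors. See \cite{GHPS26} for planted detection problems. To our knowledge, no earlier work gives the exact exponent in the setting of Theorem \ref{thm:main}.

Our lower bound borrows the truncation of computation paths from \cite{Raz16,GRT18}. It measures what the final state retains about each sample given the preceding state, as in \cite{BGW20}. Our algorithm combines tensor unfolding \cite{MR14}, the noisy power method \cite{HP14}, and conditioning on the directions already found \cite{DLB25,LM26}. Without a memory constraint, the latter two works learn in polynomial time from about $d^{L/2}$ samples.

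\section{Lower bounds on learning leap functions in one pass}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $C_0=C_0(P)$ such that the following holds for all large $d$. Let $k\ge3$ and $1\le r\le k-2$ be integers, and suppose that
\[
1\le s/d\le d^{r/(r+2)}/\log^{C_0}d .
\]
Assume one of the following:
\begin{itemize}
\item[(a)] $r\in\{1,2\}$, $k\ge2r+1$, and $ns\le d^k/\log^{C_0}d$;
\item[(b)] $ns\,(s/d)^r\le d^k/\log^{C_0}d$.
\end{itemize}
Then every $(n,s)$-learner has $R(\hat f)\ge R_{k-1}-1/d$ with probability at least $1-1/d$.
\end{theorem}

Case (a) gives the sharp law, up to $s\approx d^{4/3}$ for $r=1$ and $s\approx d^{3/2}$ for $r=2$. Case (b), with $r=\lfloor2/\delta\rfloor-1$, gives the bound for memory $d^{2-\delta}$. (That bound is trivial if this $r$ exceeds $L-2$.) The proof is in Appendix \ref{app:lower}. We describe its three parts.

\paragraph{Stored samples hide their information.}
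A learner can store about $s/d$ samples, and so it can know about $s/d$ bits about $\bM$. The same number of bits about each single direction would speed up the search by a power of $s/d$. We must show that the first kind of information cannot be turned into the second. Consider $k-r$ of the directions. Every relevant monomial involves at least $r$ other directions, and their signs act as a mask. Because of the mask, stored samples reveal almost nothing about the chosen $k-r$ directions.

\paragraph{Small marginals limit the gain from averaging.}
The learner can also keep $s$ running averages. Its gain is then governed by the $s$ largest eigenvalues of the posterior second moment of a $k$-fold tensor product of the directions. Individual eigenvalues can be polynomially larger than under the prior. We show that, if the marginals above are nearly uniform, the sum of the top $s$ eigenvalues is still $\tilde O(s/d^k)$. This is the source of the exact exponent. A dyadic decomposition of time then keeps the marginals nearly uniform for $d^k/s$ steps.

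\paragraph{Small marginals limit the total information.}
Finally, nearly uniform marginals on pairs of directions exclude the caps that obstruct the extractor method. A supermartingale then bounds the total information by $\tilde O(s/d)$, which closes the induction.

\begin{remark}
The setting \eqref{eq:model} matters. For a sparse function on the hypercube, $O(\log d)$ samples determine the target and fit in $\tilde O(d)$ bits. For real-valued Gaussian polynomials, nonlinear functions of the label reveal the directions whatever the leap \cite{CM20}.
\end{remark}

\section{Learning leap functions with bounded memory}\label{sec:upper}

\subsection{Algorithm}

Fix $k\ge3$ and put $\sigma=\min(s/\log^2d,\ d^{\lfloor k/2\rfloor})$. The learner builds an orthonormal frame $\bU\in\R^{d\times i}$, one column per stage. A \emph{test} is a pair $(\psi,l)$, with $\psi:\R^i\to[-1,1]$ Lipschitz and $1\le l\le k$. It defines the tensor
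\begin{equation}\label{eq:test}
\cT=(I-\bU\bU^\top)^{\otimes l}\,\E\big[y\,\psi(\bU^\top\bx)\,\mathrm{He}_l(\bx)\big],
\end{equation}
where $\mathrm{He}_l$ is the Hermite tensor of order $l$. Contractions of $\cT$ are estimated by averaging over fresh samples. If $l=1$, the test returns the estimate of $\cT$ from $\lceil d\log^6d\rceil$ samples. If $l\ge2$, let $\sigma_l=\sigma$ for $l=k$ and $\sigma_l=d$ otherwise, and put
\[
a=\lfloor l/2\rfloor,\quad b=l-a,\quad D_1=\lfloor\sigma_l^{1/a}\rfloor,\quad D_2=\lfloor\sigma_l^{1/b}\rfloor,\quad \tau=\sigma_l\,d^{-l/2}.
\]
Each estimate below uses $\lceil d^l\log^6d/\sigma_l\rceil$ samples.
\begin{enumerate}
\item Draw uniformly random subspaces $V_1,V_2\subseteq\R^d$ of dimensions $D_1,D_2$. View the restriction of $\cT$ as a matrix $\bT:V_2^{\otimes b}\to V_1^{\otimes a}$.
\item From a random unit vector, run $\lceil2\log d\rceil$ rounds of the power method. A round estimates the product with $\bT$, normalizes, estimates the product with $\bT^\top$, and normalizes. Keep the unit iterate $B$ for which the estimate $\hat A$ of $\bT B$ is longest.
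\item View $\hat A$ as a $D_1\times D_1^{a-1}$ matrix, and let $A'$ be its top right singular vector. Return the estimate of the vector $\tau^{-1}\sqrt{D_1/d}\;\cT[\,\cdot\,,A',B]\in\R^d$.
\end{enumerate}
A stage runs a fixed finite list of tests. If the longest returned vector exceeds a fixed threshold, it is normalized and appended to $\bU$. Otherwise, or when $i=P$, the search stops. The learner then estimates the coefficients of $y$ on the Hermite polynomials of $\bU^\top\bx$ up to a fixed degree, from $d$ samples.

\subsection{Reaching each plateau}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $h_*$, $k\ge3$ and $\eps>0$, and let $d\log^2d\le s\le d^2$. The tests, the threshold and the degree can be chosen independently of $d$ so that, for large $d$, the algorithm is an $(n,s)$-learner with
\[
n\le d^k\log^{10}d\,\big/\min(s,d^{\lfloor k/2\rfloor}).
\]
For every $\bM$, it achieves $R(\hat f)\le R_k+\eps$ with probability $1-o(1)$.
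\end{theorem}

No genericity assumption on $h_*$ is needed. The proof is in Appendix \ref{app:upper}.

\section{Discussion}

\paragraph{Summary of contributions:}
For Boolean functions of Gaussian halfspaces, the quantity $d^{\Leap}$ conjectured in \cite{ABM23} as the running time of SGD is the optimal product of memory and samples. This holds over a polynomial range of memory sizes when the leap is at least $4$, and it holds for each of the corresponding plateaus.

\paragraph{Future work:}
We expect the law to persist up to $s=d^{2-o(1)}$, but beyond $d^{3/2}$ our bounds do not match. For leap $3$, they match only at nearly linear memory. Our lower bound does not cover multiple passes. Our algorithm is not SGD, so the sufficiency half of the conjecture of \cite{ABM23} is not addressed here.

\appendix

\section{Proof of Theorem \ref{thm:lower}: the lower bound}\label{app:lower}

\subsection{Preliminaries}

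\paragraph{Reduction to independent blocks.}
We may assume that $R_{k-1}>0$, so that $k\le P$. Put $T=T_{k-1}$. Choose $P$ orthogonal blocks of dimension $\lfloor d/P\rfloor$ in $\R^d$. Let the $a$-th row of $\bM_0$ be a unit vector $\bu_a$ in block $a$, which is fixed for $a\in T$, and independent and uniform for $a\notin T$. If $O$ is an independent Haar rotation, then $\bM_0O$ is uniform. By conditioning on $O$ and on the seed, it suffices to treat a deterministic learner and $\bM=\bM_0$.

From now on $d$ denotes the block dimension, and a \emph{block} is an index outside $T$. We prove the theorem with errors $O(d^{-2})$, so this change is harmless. The secret is $\bu=(\bu_a)_{a\notin T}$. Its law is $\pi$, and $\E_\bu$ is expectation under $\pi$.

Write a sample as $Z=(\omega,(\bx_a)_{a\notin T})$, where $\omega$ contains $y$ and the remaining coordinates. Let $\P_\bu$ be the law of the samples given $\bu$, and $\P$ the joint law. Under the null law $\Q$, the variable $\omega$ keeps its distribution and the $\bx_a$ are standard Gaussian and independent of it. Since $\gap(T)\ge k$, the likelihood ratio of one sample is $1+\phi_\bu(Z)$, where
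\[
\phi_\bu(Z)=\sum_{|A|\ge k}c_A(\omega)\chi_A,\qquad \chi_A=\prod_{a\in A}\sign\ip{\bu_a,\bx_a}.
\]
Given $\omega$, the function $1+\phi_\bu$ of the signs is nonnegative with mean one. Hence $|c_A|\le1$ and $0\le1+\phi_\bu\le2^P$. Norms and inner products of functions of $Z$ refer to $\Q$.

\paragraph{Parameters.}
Put $\kappa=\log^3d$ and $\ell=\lceil16\kappa^3s/d\rceil$. Define
\[
(\varrho,\lambda)=(\ell d^{r-1},\,d^{-k})\ \text{ in case (a)},\qquad (\varrho,\lambda)=(0,\,\ell^rd^{-k})\ \text{ in case (b)}.
\]
Note that $\varrho\le17\kappa^3s$. Constants $C$ depend only on $P$, and not on $C_0$. For any prescribed $C_1$, the hypotheses with $C_0$ large enough give
\begin{equation}\label{eq:small}
\max\Big\{ns\lambda,\ \ \frac sd\Big(\frac\ell d\Big)^{r/2},\ \ s\sqrt{\varrho\lambda},\ \ nd^{1-k}\ell^{r-1}\Big\}\le\kappa^{-C_1},\qquad \ell\le d^{r/(r+2)}/\kappa .
\end{equation}
The third bound is where $k\ge2r+1$ is used. We take $C_1$ larger than all the exponents $C$ below.

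\paragraph{Regular measures.}
For a function $F(\bu)$ and a set $J$ of blocks, let $F^J(\bu_J)$ be its average over the other blocks. A probability measure $\mu=F\pi$ is \emph{$c$-regular} if
\[
F\le e^{c\ell}\qquad\text{and}\qquad F^J\le e^{c\kappa}\ \text{ whenever }|J|\le k-r.
\]
This includes all pairs, because $k-r\ge2$. Conditioning a $c$-regular measure on an event of probability at least $e^{-\kappa}$ gives a $(c+1)$-regular measure.

\subsection{Bounding the signal in one sample}

\begin{lemma}\label{lem:signal}
Let $\mu$ be $2$-regular.
\begin{itemize}
\item[(i)] The function $b=\E_\mu\phi_\bu$ satisfies $\|b\|_2^2\le\kappa^C\ell^rd^{-k}$, and $\|b\|_q\le C\kappa q/d$ for all $q\ge2$.
\item[(ii)] There is a decomposition $\phi_\bu=\phi'_\bu+\phi''_\bu$ into $\Q$-centered functions, with $\|\phi_\bu'\|_2\le C$, such that
\[
\E_\mu\|\phi'_\bu\|_2^2\le\kappa^C\varrho\lambda,\qquad (\mu\otimes\Q)\big(|\phi'_\bu(Z)|>\kappa^C\sqrt{\varrho\lambda}\big)\le Ce^{-\kappa},
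\]
and $\E_\mu\ip{\phi''_\bu,\nu}^2\le\kappa^C\lambda\|\nu\|_2^2$ for every $\nu\in L^2(\Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|c_A|\le1$, it suffices to treat one function $\chi_A$. For the $L^q$ bound, choose a pair $J\subseteq A$, fix the $\bx_a$ with $a\notin J$, and average over the $\bu_a$ with $a\notin J$. Then apply Lemma \ref{lem:sign} to $J$, with $p=2\kappa$.

For the rest, first let $\mu$ be $3$-regular. The operator $\Sigma=\E_\mu[\chi_A\otimes\chi_A]$ on Gaussian space has the same nonzero eigenvalues as the operator on $L^2(\mu)$ with kernel
\[
K(\bu,\bu')=\prod_{a\in A}\tfrac2\pi\arcsin\ip{\bu_a,\bu'_a}.
\]
Choose $A_0\subseteq A$ of size $k$, and let $K_0=\prod_{a\in A_0}\ip{\bu_a,\bu_a'}$. The Taylor coefficients of $\frac2\pi\arcsin$ are nonnegative and sum to one. So $K=K_0\cdot\ip{w(\bu),w(\bu')}$, for a map $w$ into the unit sphere of a Hilbert space. Multiplying a positive kernel by $\ip{w(\bu),w(\bu')}$ preserves positivity and trace. It does not increase the operator norm, because $F\mapsto Fw$ is an isometry.

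By Lemma \ref{lem:tensor}(i), $\|\Sigma\|\le\|K_0\|\le\kappa^C\ell^rd^{-k}$. This finishes (i). It also proves (ii) in case (b), with $\phi'=0$.

In case (a), Lemma \ref{lem:tensor}(ii) shows that the top $\varrho$ eigenvalues of $K_0$ sum to at most $\kappa^C\varrho\lambda$. So $K_0$ is the sum of a positive kernel of trace at most $\kappa^C\varrho\lambda$ and a positive kernel of norm at most $\kappa^C\lambda$. The same is then true of $K$. Therefore
\begin{equation}\label{eq:kyfan}
\E_\mu\|\Pi\chi_A\|_2^2\le\kappa^C\varrho\lambda\qquad\text{for every orthogonal projection $\Pi$ of rank at most $\varrho$}.
\end{equation}

Now let $\mu$ be $2$-regular. Let $\Pi_0$ project onto the polynomials of degree at most $4k$. Let $\Pi$ project onto the top $\varrho$ eigenvectors of $\Pi_0\Sigma\Pi_0$, omitting those with eigenvalue zero. Put $\chi_A'=\Pi\chi_A$. By \eqref{eq:kyfan}, $\chi'_A$ has the stated mean square, and the second moment operator of $(\Pi_0-\Pi)\chi_A$ has norm at most $\kappa^C\lambda$.

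The kernel of $(I-\Pi_0)\chi_A$ consists of the terms of $K$ of degree above $4k$. It is bounded by $\max_a|\ip{\bu_a,\bu'_a}|^{4k}$. Under $\mu\otimes\mu$, this maximum is at most $C\sqrt{\ell/d}\le d^{-1/4}$, except with probability $e^{-\ell}$. So this kernel has Hilbert--Schmidt norm at most $2\lambda$. This proves the bound on $\phi''$.

Finally, \eqref{eq:kyfan} remains true, for the same $\Pi$, after conditioning $\mu$ on any event of probability at least $e^{-\kappa}$. Hence $\|\chi_A'\|_2^2\le\kappa^C\varrho\lambda$, except with $\mu$-probability $e^{-\kappa}$. Gaussian hypercontractivity in degree $4k$ gives the tail bound.
\end{proof}

\subsection{Controlling the marginals}

We use the following notation for a fixed final time $t$. Let $\alpha_j(w)=\Q(W_t=w\mid W_j)$. Under $\Q$, the law of $Z_j$ given $W_{j-1}$ and $W_t=w$ has density
\begin{equation}\label{eq:bridge}
\nu_j(z)=\frac{\Q(W_t=w\mid W_{j-1},Z_j=z)}{\alpha_{j-1}(w)}.
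\end{equation}
Put $I_j=\ip{\nu_j,\log\nu_j}$. Since $\nu_j(Z_j)=\alpha_j(w)/\alpha_{j-1}(w)$, telescoping gives
\begin{equation}\label{eq:budget}
\sum_{j\le t}\E_\Q[I_j\mid W_t=w]=\log\frac1{\Q(W_t=w)}.
\end{equation}

\begin{proposition}\label{prop:marg}
Consider a deterministic learner with $2s$ bits and $n'\le n$ steps. Let $\cE_t$ be the event that $\P_\bu(W_v=w)\le e^\ell\,\Q(W_v=w)$ at $w=W_v$, for all $v\le t$. There is an event $\cE'\subseteq\cE_{n'}$ with $\P(\cE_{n'}\setminus\cE')\le d^{-10k}$ such that, for every state $w$, the function
\[
F(\bu)=\P_\bu(W_{n'}=w,\ \cE')\,/\,\Q(W_{n'}=w)
\]
satisfies $F\le e^\ell$, and $F^J\le e^\kappa$ whenever $|J|\le k-r$.
\end{proposition}

\begin{proof}
It suffices to consider sets $J$ of size exactly $k-r$.

\medskip\noindent\textbf{Step 0: Levels.}
We give each path a level, which starts at $0$ and goes up when a marginal becomes too large. Define
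\begin{align*}
\Lambda_{t,i}(\bu|w)&=\P_\bu(W_t=w,\ \cE_t,\ \text{level $i$ at time $t$})/\Q(W_t=w),\\
\tL_{t,i}(\bu|w)&=\P_\bu(W_t=w,\ \cE_{t-1},\ \text{level $i$ at time $t-1$})/\Q(W_t=w).
\end{align*}
Then $\Lambda_{t,i}\le e^\ell$. Since $Z_t$ is fresh,
\begin{equation}\label{eq:rec}
\tL_{t,i}(\bu|w)=\E_\Q\big[\Lambda_{t-1,i}(\bu|W_{t-1})(1+\phi_\bu(Z_t))\ \big|\ W_t=w\big].
\end{equation}
Let $H=d^{k+1}$, and let $\beta(t)$ be the number of ones in the binary expansion of $t$. A path at level $i$ is \emph{promoted} to level $i+1$ at time $t$ if
\[
\tL^J_{t,i}(\bu_J|W_t)>H^i(1+\beta(t))\quad\text{for some }J.
\]
This defines the levels by induction on $t$.

Put $\Theta_i=H^i(3+\log_2n)$. We claim that
\begin{equation}\label{eq:apriori}
\Lambda^J_{t,i}\le H^i(1+\beta(t))+H^i/(4n)\le\Theta_i .
\end{equation}
The paths that stay at level $i$ contribute at most the first term. By \eqref{eq:rec} and induction, the paths promoted from level $i-1$ at time $t$ contribute at most $2^P\Theta_{i-1}\le H^i/(4n)$.

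Let $p_i$ be the probability that, for some $t$, the event $\cE_t$ holds and the level at time $t$ is $i$. Let $i_*=\lceil11k\log_2d\rceil$, so that $\sum_{i\le i_*}\Theta_i\le e^\kappa$. We will show that
\begin{equation}\label{eq:halve}
p_{i+1}\le p_i/2+Cne^{-\kappa/3}\qquad(i<i_*).
\end{equation}
Then $p_{i_*}\le d^{-10k}$. The proposition follows from \eqref{eq:apriori}, with $\cE'$ the part of $\cE_{n'}$ on which the final level is below $i_*$.

\medskip\noindent\textbf{Step 1: Expanding over a dyadic interval.}
Fix $i<i_*$, $t\ge1$ and $J$, and write $\Theta=\Theta_i$. Let $G(\bu_J,w)$ be the indicator of $\tL^J_{t,i}(\bu_J|w)>H^i(1+\beta(t))$. Put
\[
\bar G(w)=\E_\bu G(\bu_J,w),\qquad\gamma=\E_\Q\bar G(W_t),\qquad\Gamma=\Theta\gamma+e^{-\kappa}.
\]
Let $t_0$ be $t$ with its lowest binary one removed, so that $\beta(t_0)=\beta(t)-1$. Iterate \eqref{eq:rec} from $t$ back to $t_0$, using the Markov property of $(W_j)$ under $\Q$. Paths that leave level $i$ or leave $\cE_j$ only decrease the density. The paths that enter at any one time add at most $H^i/(4n)$ to its marginal. Integrating against $G$ gives
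\[
H^i(1+\beta(t))\gamma\le H^i\big(1+\beta(t_0)+\tfrac14\big)\gamma+X,\qquad X:=\sum_{t_0<j\le t}\E_\Q\E_\bu\big[\Lambda_jG\,\phi_\bu(Z_j)\big].
\]
Here $\Lambda_j$ abbreviates $\Lambda_{j-1,i}(\bu|W_{j-1})$, and $G=G(\bu_J,W_t)$. Hence
\begin{equation}\label{eq:X}
\Theta\gamma\le\kappa X.
\end{equation}

Let $m_j=\E_\bu\Lambda_j$. Then $\E_\Q m_j\le p_i$. Also $\E_\bu[\Lambda_jG]\le\Theta\bar G(W_t)$, because $G$ depends only on $\bu_J$. There are at most $e^{2s}$ states, so those of $\Q$-probability below $e^{-3s}$ contribute at most $3se^{-s}$ to the entropy of $W_t$. Thus \eqref{eq:budget} gives
\begin{equation}\label{eq:budget2}
\sum_j\E_\Q\big[(\Theta\bar G(W_t)+e^{-\kappa})I_j\big]\le Cs\Gamma .
\end{equation}

We discard from $X$ the states $W_{j-1}$ with $m_j<e^{-\kappa}$, at a cost of $Cne^{-\kappa}$. For the other states, $\Lambda_j\pi/m_j$ is $2$-regular. Lemma \ref{lem:signal} gives a decomposition $\phi=\phi'+\phi''$, which depends only on $j$ and $W_{j-1}$.

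Write $\nu_j=1+\nu_j^-+\nu_j^+$, where $\nu_j^-=\min(\nu_j,2)-1$ and $\nu_j^+=(\nu_j-2)_+$. Comparing pointwise with $\nu\log\nu-\nu+1$ shows that
\begin{equation}\label{eq:split}
\|\nu_j^-\|_2^2\le CI_j,\qquad\ip{\nu_j^+,1+\log\nu_j}\le CI_j .
\end{equation}
The conditional mean of $\phi_\bu(Z_j)$ given $(W_{j-1},W_t)$ is
\[
\ip{\phi_\bu,\nu_j}=\ip{\phi'_\bu,\nu_j}+\ip{\phi''_\bu,\nu_j^-}-\ip{\phi'_\bu,\nu_j^+}+\ip{\phi_\bu,\nu_j^+}.
\]
Let $X_1,\dots,X_4$ be the four corresponding parts of $X$.

\medskip\noindent\textbf{Step 2: The first three terms.}
We have $X_1=\E_\Q\E_\bu[G\sum_jY_j]$, where $Y_j=(\Lambda_j\phi'_\bu(Z_j))^J$. For each $\bu_J$, the $Y_j$ are martingale differences under $\Q$. By Cauchy--Schwarz and \eqref{eq:apriori},
\[
\E_\Q\E_\bu Y_j^2\le\Theta\,\E_\Q\E_\bu[\Lambda_j\|\phi_\bu'\|_2^2]\le\kappa^C\Theta p_i\varrho\lambda .
\]
Therefore $|X_1|\le\kappa^C\sqrt{\Gamma p_i(t-t_0)s\lambda}$.

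Next, Lemma \ref{lem:signal} and \eqref{eq:split} give
\[
|\E_\bu[\Lambda_jG\ip{\phi''_\bu,\nu_j^-}]|\le\kappa^C\sqrt{m_j\lambda}\,\sqrt{\Theta\bar G(W_t)I_j}.
\]
By Cauchy--Schwarz and \eqref{eq:budget2}, $X_2$ obeys the same bound as $X_1$.

For $X_3$ and $X_4$, we use that $0\le\nu_j^+\le\nu_j$ and that $\nu_j$ averages to $1$ given $W_{j-1}$. So if $\Xi\ge0$ depends only on $(\bu,W_{j-1},z)$, then
\begin{equation}\label{eq:exc}
\E_\Q\E_\bu[\Lambda_jG\ip{\Xi,\nu_j^+}]\le\E_\Q\E_\bu[\Lambda_j\ip{\Xi,1}].
\end{equation}
Apply this to $\Xi=|\phi'|\ind\{|\phi'|>\kappa^C\sqrt{\varrho\lambda}\}$. The right side is at most $Ce^{-\kappa/2}$. For the remaining part of $\phi'$, use \eqref{eq:split} and \eqref{eq:budget2}. We get
\[
|X_3|\le\kappa^Cs\sqrt{\varrho\lambda}\;\Gamma+Cne^{-\kappa/2}.
\]

\medskip\noindent\textbf{Step 3: The mask.}
Fix a monomial $\chi_A$. Choose $D\subseteq A\setminus J$ with $|D|=r$, and a pair $J'\subseteq A\setminus D$. This is possible because $|A|\ge k\ge r+2$. Let
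\[
\xi=\E_{\bu_D}[\Lambda_j\chi_D]\,/\,\E_{\bu_D}[\Lambda_j],
\]
with $0/0=0$. It is a function of $W_{j-1}$, $\bx_D$ and the $\bu_a$ with $a\notin D$. Since $G$ does not depend on $\bu_D$,
\[
\E_\bu[\Lambda_jG\chi_A]=\E_\bu[\Lambda_jG\,\xi\,\chi_{A\setminus D}].
\]
Suppose that $\E_{\bu_D}\Lambda_j\ge e^{-\kappa}$. Lemma \ref{lem:sign}, with $p=2\ell$ and $q=\kappa$, shows that $|\xi|\le\eta:=C(\kappa\ell/d)^{r/2}$, except with probability $e^{-\kappa}$ over $\bx_D$. The other values of $\bu$ carry mass at most $e^{-\kappa}$. By \eqref{eq:exc}, we may replace $\xi$ by $\xi\ind\{|\xi|\le\eta\}$, at a cost of $2e^{-\kappa}$ for each $j$.

Call the resulting function $b(Z)$. Fix the $\bx_a$ with $a\notin J'$. Then $b=\eta\,\E_\bu[F\chi_{J'}]$, for a function $F(\bu_{J'})$ with $|F|\le(\Lambda_jG)^{J'}\le e^\kappa$. Lemma \ref{lem:sign} gives, for all $q\ge2$,
\[
\|b\|_q\le C\eta\,\frac{\kappa q}d\,\big(\Theta\bar G(W_t)+e^{-\kappa}\big).
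\]
Hence $\ip{e^{|b|/\delta},1}\le2$, where $\delta=C\eta\kappa(\Theta\bar G(W_t)+e^{-\kappa})/d$. Young's inequality $xy\le x(2\kappa+\log x)+e^{y-2\kappa}$ and \eqref{eq:split} yield $\ip{|b|,\nu_j^+}\le C\delta(\kappa I_j+e^{-2\kappa})$. By \eqref{eq:budget2},
\[
|X_4|\le\kappa^C\,\frac sd\Big(\frac\ell d\Big)^{r/2}\Gamma+Cne^{-\kappa}.
\]

\medskip\noindent\textbf{Step 4: Summing over time.}
Insert these bounds in \eqref{eq:X} and use \eqref{eq:small}:
\[
\Gamma\le\kappa^C\sqrt{\Gamma p_i(t-t_0)s\lambda}+\Gamma/2+e^{-\kappa/3}.
\]
So $\Gamma\le\kappa^Cp_i(t-t_0)s\lambda+4e^{-\kappa/3}$. The probability that $\cE_{t-1}$ holds and $J$ causes a promotion from level $i$ at time $t$ is $\E_\Q\E_\bu[\tL_{t,i}G]\le2^P\Gamma$. Finally, $t-t_0$ is the largest power of two dividing $t$, so $\sum_{t\le n}(t-t_0)\le n(1+\log_2n)$. Summing over $t$ and $J$, and using \eqref{eq:small}, proves \eqref{eq:halve}.
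\end{proof}

\subsection{Controlling the likelihood ratio}

We return to the given learner. For $v\le t$, let $L_{v,t}=\P_\bu(W_t\mid W_v)/\Q(W_t\mid W_v)$, evaluated along the path.

\begin{proposition}\label{prop:total}
With $\P$-probability at least $1-d^{-k}$, we have $L_{v,t}\le e^{\ell/4}$ for all $v\le t\le n$.
\end{proposition}

\begin{proof}
Let $\cA_t$ be the event that all the ratios with both times at most $t$ are bounded by $e^{\ell/4}$. Let $\cA_t^+$ be the same event with $e^{\ell/2}$. We bound $\P(\cA_{t-1}\setminus\cA_t)$.

\medskip\noindent\textbf{Step 1: A crude bound.}
Given $\bu$ and $W_v$, the pair $(W_{t-1},Z_t)$ has density $L_{v,t-1}(1+\phi_\bu(Z_t))$ with respect to its null law. Therefore
\[
\E_\P\Big[\frac{L_{v,t}}{L_{v,t-1}(1+\phi_\bu(Z_t))}\Big]\le1 .
\]
By Markov's inequality, $\P(\cA_{t-1}\setminus\cA_t^+)\le2^Pne^{-\ell/4}$. By counting states, the probability that $\cA_t^+$ holds and $\alpha_v(W_t)<e^{-2s}$ for some $v$ is at most $ne^{\ell-s}$.

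\medskip\noindent\textbf{Step 2: A supermartingale.}
Put $\theta=\kappa^3/d$. With $\nu_j$ as in \eqref{eq:bridge}, define
\[
\zeta_j=\ip{\nu_j^{1-\theta},\,1+\phi_\bu},
\]
a function of $(\bu,W_{j-1},w)$. Fix $\bu$, $W_v$ and $w$. Under $\P_\bu$, the conditional mean of $\alpha_j(w)^{1-\theta}$ given the past is $\alpha_{j-1}(w)^{1-\theta}\zeta_j$. Since $\alpha_t(w)=\ind\{W_t=w\}$, it follows that
\[
\E_{\P_\bu}\Big[\ind\{W_t=w\}\prod_{v<j\le t}\zeta_j^{-1}\ \Big|\ W_v\Big]\le\alpha_v(w)^{1-\theta}.
\]
Multiply by $\P_\bu(W_t=w\mid W_v)/\alpha_v(w)^{1-\theta}$ and sum over $w$. With $\zeta_j$ now evaluated at $w=W_t$, we obtain
\begin{equation}\label{eq:super}
\E_\P\Big[L_{v,t}\;\alpha_v(W_t)^\theta\prod_{v<j\le t}\zeta_j^{-1}\Big]\le1 .
\end{equation}

\medskip\noindent\textbf{Step 3: The factors are close to one.}
Let $\mu$ be $2$-regular and $b=\E_\mu\phi_\bu$. By Lemma \ref{lem:signal}(i), $b/\theta$ is centered and subexponential with scale $C/\kappa^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\ip{e^{b/\theta},1}\le1+\|b\|_2^2/\theta^2+e^{-\kappa}$. For fixed $(W_{j-1},W_t)$, H\"older's inequality then gives
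\begin{equation}\label{eq:holder}
\E_\mu\zeta_j=\ip{\nu_j^{1-\theta},1+b}\le\|1+b\|_{1/\theta}\le e^\Delta,\qquad\Delta:=\kappa^C\ell^rd^{1-k}+e^{-\kappa}.
\end{equation}

Apply Proposition \ref{prop:marg} to the learner that runs for $t$ steps and also retains a copy of $W_{j-1}$. At each time, its likelihood ratio is a product of at most two of the ratios $L_{v,v'}$. So its event $\cE_t$ contains $\cA_t^+$. Fix a final state $(W_{j-1},W_t)$, and let $F$ be the function given by the proposition. We claim that
\[
\E_\bu[F\ind\{\zeta_j>e^\Delta\}]<e^{-\kappa}.
\]
Otherwise, normalizing $F\ind\{\zeta_j>e^\Delta\}$ would give a $2$-regular measure that violates \eqref{eq:holder}. Averaging over the final state shows that $\P(\cA_t^+,\ \zeta_j>e^\Delta)\le d^{-10k}+e^{-\kappa}$.

\medskip\noindent\textbf{Step 4: Closing the induction.}
Apply Markov's inequality to \eqref{eq:super}. On $\cA_{t-1}$, outside an event of probability $Cnd^{-10k}$, we have for all $v<t$
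\[
\log L_{v,t}\le\kappa+2s\theta+n\Delta\le\ell/16+\ell/8+\ell/16=\ell/4,
\]
where we used \eqref{eq:small}. A union bound over $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Write $f_*=f_T+f_\bu$, where $f_T$ collects the monomials inside $T$. Then $\|f_\bu\|_2^2=R_{k-1}$. For each final state, let $e$ be a unit vector of Gaussian $L^2$ whose span contains $\hat f-f_T$. Then
\[
R(\hat f)\ge R_{k-1}-\ip{e,f_\bu}^2 .
\]
Every monomial of $f_\bu$ involves at least $k$ blocks. The adjoint of Lemma \ref{lem:sign}, with $q=2$ and $p=\ell$, gives $\|\ip{e,f_\bu}\|_{L^\ell(\pi)}\le C(\ell/d)^{k/2}$. So, for each state, $\ip{e,f_\bu}^2\le C(\ell/d)^k\le Cd^{-2}$ outside a set of $\pi$-measure $e^{-\ell}$. The probability that $\bu$ lies in this set and $L_{0,n}\le e^{\ell/4}$ is at most $e^{-3\ell/4}$. Proposition \ref{prop:total} completes the proof. \qed

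\subsection{Technical lemmas}

\begin{lemma}[Correlations with signs]\label{lem:sign}
Let $A$ be a set of blocks, $F=F(\bu_A)$ and $p,q\ge2$. Then
\[
\|\E_\bu[F\chi_A]\|_q\le C(pq/d)^{|A|/2}\,\|F\|_{L^{p/(p-1)}(\pi)} .
\]
If $|F|\le e^p$, the last norm is at most $e^2(\E_\bu|F|+e^{-p})$.
\end{lemma}

\begin{proof}
We use the Gaussian form of the geometric Brascamp--Lieb inequality \cite{Ball89,Bar04}. It states that if $\mu$ is a probability measure on the unit sphere with $\E_\mu[\bu\bu^\top]\preceq cI$, and $\Phi_\bu:\R\to\R$ is bounded and jointly measurable, then
\[
\log\E_\bx\exp\big(c^{-1}\E_\mu\Phi_\bu(\ip{\bu,\bx})\big)\le c^{-1}\E_\mu\log\E_\bx e^{\Phi_\bu(\ip{\bu,\bx})}.
\]
Consider one block, and write $p'=p/(p-1)$. Take $\mu=|F|\pi/\|F\|_1$. By H\"older's inequality and the moments of the sphere, we may take $c=Cp\|F\|_{p'}/(d\|F\|_1)$. The choice $\Phi_\bu=tc\,\sign(F(\bu))\sign(\cdot)$ shows that $\E_\bu[F\chi_A]/\|F\|_1$ is sub-Gaussian with variance proxy $c$. Since $\|F\|_1\le\|F\|_{p'}$, this proves the bound for one block.

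Because $p'\le q$, Minkowski's inequality shows that $L^{p'}\to L^q$ norms are submultiplicative under tensor products. This gives the general case. The last claim follows from $\|F\|_{p'}\le e\|F\|_1^{1-1/p}$.
\end{proof}

\begin{lemma}[Second moments of tensor products]\label{lem:tensor}
Let $\mu$ be $3$-regular. Number any $k$ blocks as $1,\dots,k$, and put $\bg_a=\sqrt d\,\bu_a$ and $\bg=\bg_1\otimes\dots\otimes\bg_k$. Let $0\preceq\Pi\preceq I$. Then
\begin{itemize}
\item[(i)] $\E_\mu\ip{\bg,\Pi\bg}\le\kappa^C\ell^r\tr\Pi$;
\item[(ii)] $\E_\mu\ip{\bg,\Pi\bg}\le\kappa^C(\tr\Pi+\ell d^{r-1})$, if $r\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: Contracting one block.}
Let $N\succeq0$ act on a product of at most $k$ blocks, the first of which is $a$. Put $N[\bg_a]=(\bg_a\otimes I)^\top N(\bg_a\otimes I)$. Its mean $\bar N$ is a partial trace, so $\tr\bar N=\tr N$ and $\|\bar N\|\le d\|N\|$. For $t\ge\kappa$, each of the following holds with $\pi$-probability at least $1-e^{-t}$ over $\bg_a$.
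\begin{itemize}
\item[(F1)] For a fixed $d\times d$ matrix $N_0\succeq0$, we have $\ip{\bg_a,N_0\bg_a}\le C(\tr N_0+t\|N_0\|)$. In particular, $\tr N[\bg_a]\le Ct\tr N$.
\item[(F2)] $N[\bg_a]\preceq Ct(\bar N+N')$, for some $N'=N'(\bg_a)\succeq0$ with $\|N'\|\le\|N\|$ and $\tr N'\le\tr N$.
\end{itemize}
Gaussian tail bounds for homogeneous functions transfer to $\bg_a$ up to constants, because the norm of a Gaussian vector is independent of its direction and exceeds $\sqrt d/2$ with probability at least $1/2$. Thus (F1) is the usual bound for quadratic forms.

For (F2), assume that $\|N\|=1$. We use the following bound \cite[Theorem 1.5]{Tro12}. If $M_i$ are $d_1\times d_2$ matrices with $\sum M_iM_i^\top\preceq I$ and $\sum M_i^\top M_i\preceq I$, and $\gamma_i$ are independent standard Gaussians, then $\P(\|\sum\gamma_iM_i\|\ge x)\le(d_1+d_2)e^{-x^2/2}$. Take $M_i=N^{1/2}(e_i\otimes I)(\bar N+I)^{-1/2}$. Then
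\[
\sum_iM_i^\top M_i=\bar N(\bar N+I)^{-1}\preceq I,\qquad\sum_iM_iM_i^\top=N^{1/2}\big(I\otimes(\bar N+I)^{-1}\big)N^{1/2}\preceq I .
\]
Hence $N[\bg_a]\preceq Ct(\bar N+I)$. Let $E_1$ be the spectral projection of $\bar N$ on $[1,\infty)$, and $E_0=I-E_1$. We have
\[
N[\bg_a]\preceq2E_1N[\bg_a]E_1+2E_0N[\bg_a]E_0 .
\]
The first term is at most $Ct\bar N$. The second has norm at most $Ct$, and trace at most $Ct\tr N$ by (F1). This proves (F2).

\medskip\noindent\textbf{Step 2: Proof of (i).}
We use (F1) and (F2) with $t=4\kappa$ when the exceptional event involves at most $k-r$ blocks, and with $t=4\ell$ otherwise. By regularity, each exceptional event then has $\mu$-probability at most $e^{-\kappa}$. These events are negligible, because $\ip{\bg,\Pi\bg}\le d^k\tr\Pi$. Applying the trace bound of (F1) to the $k$ blocks in turn gives (i).

\medskip\noindent\textbf{Step 3: Proof of (ii).}
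Process the blocks in order. Each use of (F2) splits the current matrix into two branches. In the branch $\bar N$ we say that the block is \emph{dropped}, and in the branch $N'$ that it is \emph{kept}. A branch with $j$ dropped blocks has trace at most $\tr\Pi$ and norm at most $d^j$, and it depends only on its kept blocks. We split a branch as long as it has fewer than $r$ dropped blocks and fewer than $k-r$ kept blocks, so $t=4\kappa$ is always allowed. There are three kinds of terminal branch.

If $j=r$, the remaining quadratic form involves only $k-r$ blocks. The trace bound of (F1) bounds it by $\kappa^C\tr\Pi$.

If $k-r$ blocks are kept and $j=r-1$, one block remains. Then (F1) gives $C(\tr\Pi+\ell d^{r-1})$.

Otherwise $r=2$ and $j=0$, and the branch is a matrix $N\preceq I$ on two blocks. Since $\|N[\bg_{k-1}]\|\le d$, (F1) bounds the form by $C(\tr N[\bg_{k-1}]+\ell d)$. Now $\tr N[\bg_{k-1}]$ is a quadratic form in $\bg_{k-1}$ with trace $\tr N$ and norm at most $d$. A second use of (F1) gives $C(\tr\Pi+\ell d)$.

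There are at most $2^k$ terminal branches, each with a coefficient at most $(C\kappa)^k$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}: sequential recovery of the directions}\label{app:upper}

In this appendix $d$ is the ambient dimension, and constants may depend on $h_*$, $k$ and $\eps$. Write $g_*=h_*\circ\sign$ and $\bz\sim\mathsf N(0,I_P)$.

\subsection{Existence of a useful test}

The recovered subspace need not be spanned by rows of $\bM$. The next lemma shows that this does not increase the leap.

\begin{lemma}\label{lem:iso}
Let $k\ge3$, and let $S\subseteq\R^P$ be a subspace that does not contain $\R^{T_k}$. Then, for some $1\le l\le k$,
\[
\E[g_*(\bz)\,\mathrm{He}_l(\bz_{S^\perp})\mid\bz_S]\ne0 .
\]
\end{lemma}

\begin{proof}
The Hermite coefficients of $g_*$ are the derivatives at zero of
\[
p(\bv)=\E g_*(\bz+\bv)=h_*(\varsigma(v_1),\dots,\varsigma(v_P)).
\]
Here $h_*$ is extended multilinearly, and $\varsigma(v)=\E\sign(z_1+v)=c_1v+c_3v^3+\cdots$ with $c_1c_3\ne0$. Suppose that the conclusion fails. Then, for each $e\perp S$, the function $\partial_ep$ and its derivatives of order below $k$ vanish on $S$.

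Let $T$ be the set of coordinate axes contained in $S$, and write $S=\R^T\oplus S'$. Since $T\not\supseteq T_k$, some monomial $A$ of $h_*$ has $j:=|A\setminus T|=\gap(T)\le k$. Expand $p$ in the variables $\bv_T$, and let $\tilde p$ be the coefficient of $\prod_{i\in A\cap T}v_i$. The part of $\tilde p$ of degree $j$ is a nonzero multilinear form $q$. By the minimality of $j$, its part of degree $j+2$ is $(c_3/c_1)\sum_iv_i^3\partial_iq$ plus a multilinear form.

For $e\perp S$, the form $\partial_eq$ has degree below $k$, so it is zero. Thus $q$ is invariant under translations by $S^\perp$. Now fix $i\notin T$, and choose $e\perp S$ with $e_i\ne0$. Since $k\ge3$, the function $\partial_i^2\partial_e\tilde p$ vanishes on $S'$. Its part of degree $j-1$ is $6(c_3/c_1)e_i\partial_iq$. So $\partial_iq$ vanishes on $S'$, and by invariance it vanishes everywhere. This holds for every $i\notin T$, so $q=0$, a contradiction.
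\end{proof}

Call an orthonormal frame $\bE\in\R^{P\times i}$ \emph{unfinished} if $\|g_*-\E[g_*|\bE^\top\bz]\|_2^2\ge R_k+\eps/2$. The unfinished frames form a compact set, and none of their spans contains $\R^{T_k}$. The tensor
\[
\cT_\bE=(I-\bE\bE^\top)^{\otimes l}\,\E[g_*(\bz)\psi(\bE^\top\bz)\mathrm{He}_l(\bz)]
\]
is continuous in $\bE$. By Lemma \ref{lem:iso} and compactness, there are $c_0>0$ and a finite list of tests such that every unfinished frame has $\|\cT_\bE\|\ge c_0$ for some test in the list. The algorithm uses this list.

\subsection{Analysis of one stage}

Suppose that $\|\bU-\bM^\top\bE\|=o(1)$ for some frame $\bE$. Let $V$ be the span of $\bU$ and $\bM^\top$, so $\dim V\le2P$. The tensor \eqref{eq:test} lies in $V^{\otimes l}$. By Bessel's inequality,
\[
\cT=(\bM^\top)^{\otimes l}\cT_\bE+\cT',\qquad\cT'\in V^{\otimes l},\quad\|\cT'\|=o(1).
\]
We show that, with probability $1-o(1)$:
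\begin{itemize}
\item[(A)] every test returns a vector within $o(1)$ of the row span of $\bM$;
\item[(B)] if $\|\cT_\bE\|\ge c_0$, the returned vector has norm at least a constant $c>0$.
\end{itemize}
A one-sample estimate of the inner product of $\cT$ with a unit tensor has variance at most $l!$. This proves both claims for $l=1$. Let $l\ge2$.

\medskip\noindent\textbf{Step 1: Errors and proof of (A).}
With probability $1-o(1)$, the projection on $V_j$ multiplied by $\sqrt{d/D_j}$ is a $(1+o(1))$-isometry on $V$, for $j=1,2$. By Chebyshev's inequality, all the $O(\log d)$ estimated contractions have error of norm at most $\tau/\log^2d$. This includes the last one, since $d\le\sigma_l$. In the power method, the errors along the top singular vectors of $\bT$ are at most $\tau/(\sqrt{\sigma_l}\log^2d)$. The isometries also give
\[
\|\cT'[\,\cdot\,,A',B]\|\le o(1)\sqrt{D_1^{a-1}D_2^b/d^{l-1}}\le o(1)\,\tau\sqrt{d/D_1}.
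\]
This proves (A).

\medskip\noindent\textbf{Step 2: Proof of (B).}
Now $\|\bT\|\ge c\tau$, because $\bT$ has bounded rank and Frobenius norm $(1+o(1))\tau\|\cT\|$. With probability $1-o(1)$, the starting vector has overlap at least $(\sigma_l\log d)^{-1/2}$ with the top right singular vector. As long as the overlap is at least half of this value, a product whose estimate has norm $\rho$ multiplies the overlap by at least
\[
(1-C\log^{-3/2}d)\,\|\bT\|/\rho .
\]
We always have $\rho\le(1+C\log^{-2}d)\|\bT\|$, so the overlap never falls by more than a factor $1-o(1)$. If every estimate of $\bT B$ had norm below $\|\bT\|/4$, the final overlap would exceed $1$. Hence the retained $B$ has $\|\bT B\|\ge c\tau$.

As a $D_1\times D_1^{a-1}$ matrix, $\bT B$ has rank at most $2P$. So its operator norm is at least $c\tau$. It is within $o(\tau)$ of $\hat A$, so $\|(\bT B)A'\|\ge c\tau$. The vector $(\bT B)A'$ is the projection on $V_1$ of $\cT[\,\cdot\,,A',B]\in V$. Therefore $\|\cT[\,\cdot\,,A',B]\|\ge c\tau\sqrt{d/D_1}$, which proves (B).

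\subsection{Concluding the proof}

Use the threshold $c/2$, with $c$ from (B). The returned vectors are orthogonal to $\bU$. By (A), appending one preserves the property $\|\bU-\bM^\top\bE\|=o(1)$. By (B), the search does not stop at an unfinished frame. Choose the final degree so that the Hermite tail of $g_*$ has squared norm at most $\eps/4$. The fitted polynomial then has risk at most $R_k+3\eps/4+o(1)$.

A test of order $k$ uses $O(d^k\log^7d/\sigma)$ samples. A test of lower order uses $O(d^{k-2}\log^7d)$ samples, which is no more because $\sigma\le d^2$. The random subspaces come from the seed, so the learner stores $O(\sigma)$ numbers. With probability $1-o(1)$, they are all at most $d^C$ in absolute value. Rounding them after each sample to multiples of $d^{-10k}$ does not affect the estimates above. So $O(\sigma\log d)\le s$ bits suffice. \qed

\end{document}
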